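# The sharp constant of Blackwell's approachability for arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one Euclidean norm measures both payoffs and distances, Blackwell's algorithm brings the average payoff within $1/\sqrt T$ of an approachable convex cone. We ask what replaces the constant $1$ when the payoffs lie in the unit ball $K$ of an arbitrary norm and distances are measured by another norm, with unit ball $L$. In the plane, the best asymptotic constant is exactly $\sqrt{\operatorname{area}K/\operatorname{area}L}$. For two ellipsoids in any dimension, it is the geometric mean of the two largest relative singular values. When $K=L$, it equals $1$ if and only if the space is Euclidean or two-dimensional. For general pairs, we determine it up to universal factors, and find that the bound inherited from regret minimization can be too large by an arbitrary factor. Not knowing the horizon costs a factor of at most $2$, and this is sharp.

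## 1. Introduction

Blackwell (1956) identified the convex sets towards which a player can steer the average of a vector-valued payoff, whatever the opponent does. His proof is quantitative. If the payoffs lie in the Euclidean unit ball and the target is an approachable convex cone, the average payoff after $T$ rounds is within Euclidean distance $1/\sqrt T$ of the target. The constant $1$ comes from Pythagoras' theorem.

The norms that matter in online learning are often not Euclidean. Refining a construction of Abernethy et al. (2011), Kwon (2021) allows two unrelated norms. The first, with unit ball $K$, bounds the payoffs. The second, with unit ball $L$, measures the distance to the target. With the best regularizer, his Follow the Regularized Leader (FTRL) algorithms guarantee a distance $\rho(K,L)/\sqrt T$ in every such game, where $\rho(K,L)$ is the constant of a regret bound.

We look for the smallest asymptotic constant $\beta(K,L)$ that a guarantee of this kind can have. Since approachability and regret minimization reduce to each other, one might expect $\beta$ and $\rho$ to be comparable. They are not. Blackwell's condition lets the player forbid outward moves along one direction of its choice, so only tangential moves count. These act through curvature, and in the plane what they consume is area.

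### 1.1. Related work

Non-Euclidean approachability algorithms were built from potentials by Hart and Mas-Colell (2001) and Cesa-Bianchi and Lugosi (2003), and from regret minimizers by Shimkin (2016) and Kwon (2021). Shimkin also observed that Blackwell's algorithm is a Follow the Leader algorithm. Kwon (2026) gives a large class of parameter-free extensions of it. These works prove upper bounds. We know of no earlier determination of the optimal constant beyond the case of a single Euclidean norm.

For online linear optimization on symmetric sets, FTRL is optimal up to a universal factor (Srebro et al., 2011; Gatmiry et al., 2024). Dann et al. (2024) showed that the reduction from approachability to regret need not preserve the rate of an individual game. We show that the resulting bound can be loose even for the worst game with given $K$ and $L$, and we quantify the loss.

The link between balancing games (Spencer, 1977) and motion by curvature is due to Kohn and Serfaty (2006). Guillen and Kobzar (2026) develop it for the online Komlós game. Larsson and Ruf (2021) use the constant rate at which curve shortening removes area to compute a sharp horizon in mathematical finance. Our planar theorem brings these ideas to approachability, and relies on the anisotropic flow of Gage (1993). Our lower bounds split a dual variable, in the spirit of De Meyer (1996).

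For regret minimization with unknown horizon, Luo and Schapire (2014) average strategies over horizons, an idea we use in Section 5. Harvey et al. (2020) found the exact horizon-free constant for two experts.

### 1.2. Contributions

- In the plane, $\beta(K,L)=\sqrt{\operatorname{area}K/\operatorname{area}L}$ (Theorem 4.2).
- If $K$ is the Euclidean ball and $L$ is an ellipsoid with semi-axes $l_1\le\dots\le l_d$, then $\beta=1/\sqrt{l_1l_2}$ (Theorem 4.3). Blackwell's bound gives $1/l_1$, and $\rho=\sqrt2/l_1$.
- We always have $\beta(K,K)\ge1$, with equality if and only if $d=2$ or $K$ is an ellipsoid (Theorem 4.4). For $\ell_p$ with $2\le p<\infty$, the constant tends to $\sqrt{p-1}$ as $d\to\infty$ (Proposition 4.5).
- An unknown horizon multiplies the constant by at most $2$, which is sharp. Blackwell's algorithm, run in a suitable third norm, comes arbitrarily close to the horizon-free optimum (Theorem 5.1).
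- Up to universal factors, $\beta$ is an area term plus the FTRL constant of a problem with one dimension fewer (Theorem 6.1).

All lower bounds are obtained with finite games that do not depend on the horizon. The results concern $T\to\infty$ for fixed norms, and we do not address computational cost.

### 1.3. Summary

Section 2 presents the model and a hard game. Section 3 defines a class of algorithms and proves that it is optimal. Section 4 computes $\beta$. Section 5 treats unknown horizons, and Section 6 compares $\beta$ with $\rho$. Four proofs are postponed to Appendix A.

### 1.4. Notation

We work in $\mathbb R^d$, $d\ge2$, with Euclidean norm $|\cdot|$ and unit sphere $\mathbb S$. A *body* is a compact convex set with nonempty interior, symmetric about $0$. A body $K$ is the unit ball of a norm $\|\cdot\|_K$, whose dual norm is the support function $h_K(x)=\max_{y\in K}\langle y,x\rangle$. The orthogonal projection $K|E$ onto a subspace $E$ has support function $h_K|_E$. In a plane with an orthonormal basis, $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta'=(-\sin\theta,\cos\theta)$.

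*Smooth* means $C^\infty$ away from $x=0$, and $\partial_u$ is the derivative in $x$ along $u$. For a norm $g$, adding a multiple of $x$ to $u$ does not change $\partial_u^2g(x)$. A convex function has a second-order expansion almost everywhere (Alexandrov's theorem), and its distributional derivative $\partial_u^2$ dominates the pointwise one.

## 2. Approachability with two norms

We recall the model, introduce the seminorms that measure tangential moves, and state the existence of a game in which all such moves are available.

### 2.1. Model

We follow Kwon (2021, Section 2). A game consists of two arbitrary action sets $\mathcal A,\mathcal B$, a payoff function $r:\mathcal A\times\mathcal B\to\mathbb R^d$, and a closed convex cone $\mathcal C$, the target. In round $t$, the Decision Maker picks $a_t$ as a function of $b_1,\dots,b_{t-1}$, and the Environment answers with $b_t$. We write $r_t=r(a_t,b_t)$, $S_t=r_1+\dots+r_t$ and $\bar r_t=S_t/t$. Let $\mathcal C^\circ=\{x:\langle y,x\rangle\le0\ \text{for all } y\in\mathcal C\}$.

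**Definition 2.1.** A game is a *$K$-game* if $r$ takes its values in $K$ and there is an *oracle* $a:\mathcal C^\circ\to\mathcal A$ such that $\langle r(a(x),b),x\rangle\le0$ for all $x\in\mathcal C^\circ$ and $b\in\mathcal B$. It is *finite* if $\mathcal B$ is finite, $\mathcal A$ is the set of distributions on a finite set, and $r$ is linear in its first variable.

By Kwon (2021, Proposition 2.4), the distance to the target for $\|\cdot\|_L$ is
$$\operatorname{dist}_L(y,\mathcal C)=\max\{\langle y,x\rangle:\ x\in\mathcal C^\circ,\ h_L(x)\le1\}.\tag{1}$$
We study
$$V_T(K,L)=\sup_{K\text{-games}}\ \inf_{\text{algorithms}}\ \sup_{b_1,\dots,b_T}\operatorname{dist}_L(\bar r_T,\mathcal C).$$
This quantity is nondecreasing in $K$ and nonincreasing in $L$. It satisfies $V_T(\lambda K,\mu L)=(\lambda/\mu)V_T(K,L)$, and it is unchanged when the same invertible linear map is applied to both bodies.

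### 2.2. Tangential seminorms

For $x\ne0$, let
$$[u]_x=\max_{y\in K\cap x^\perp}\langle y,u\rangle=\min_{\lambda\in\mathbb R}h_K(u-\lambda x).\tag{2}$$
The two expressions agree by the Hahn–Banach theorem. This is a seminorm in $u$ with kernel $\mathbb Rx$, and it is continuous in $(x,u)$.

If $x$ and $u$ lie in a subspace $E$, the second expression shows that $[u]_x$ is the same for $K$ and for $K|E$. When $E$ is a plane, $[e'_\theta]_{e_\theta}$ is therefore the radius of $K|E$ in the direction $e'_\theta$, and
$$\operatorname{area}(K|E)=\frac12\int_0^{2\pi}[e'_\theta]_{e_\theta}^2\,d\theta.\tag{3}$$

### 2.3. A hard finite game

Given a game, set
$$\sigma_a(x)=\sup_{b\in\mathcal B}\langle r(a,b),x\rangle,\qquad J(x,u)=\inf_{a\in\mathcal A}\{\sigma_a(x+u)+\sigma_a(x-u)\}.$$
Thus $J$ measures the cost of serving two directions with one action. The next statement is proved in Appendix A.1.

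**Proposition 2.2.** *For every $\nu\in(0,1)$, there is a finite $K$-game with target $\{0\}$ such that $\sigma_a\ge0$ for all $a$, and*
$$\liminf_{\delta\downarrow0}J(x,\delta u)/\delta\ge2\nu[u]_x$$
*for all $u$ and all $x$ outside finitely many hyperplanes.*

## 3. A class of optimal algorithms

Our algorithms follow the leader on a generator of $\mathcal C^\circ$ that shrinks over time. We specify how it must shrink, derive a guarantee, and show that no algorithm does better.

### 3.1. Flows

**Definition 3.1.** A *flow* is a family of norms $(G_\tau)_{\tau\in[0,1]}$, smooth in $(\tau,x)$, such that for all $\tau$, $x\neq 0$ and $u$,
$$2\partial_\tau G_\tau(x)+\partial_u^2G_\tau(x)\ge2[u]_x.\tag{4}$$
A *stationary norm* is a smooth norm $g$ such that for all $x\ne0$ and $u$,
$$g(x)+\partial_u^2g(x)\ge2[u]_x.\tag{5}$$

Replacing $u$ by $\lambda u$ and optimizing over $\lambda$ shows that (4) and (5) are respectively equivalent to
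$$2\,\partial_\tau G\;\partial_u^2G\ge[u]_x^2\qquad\text{and}\qquad g\;\partial_u^2g\ge[u]_x^2.\tag{6}$$
In particular $\partial_\tau G>0$. For large $M$, the family $M\sqrt{1+\tau}\,|x|$ is a flow. We may therefore define
$$\beta(K,L)=\inf\{c:\ \text{some flow satisfies }G_1\le c\,h_L\}.$$
Smoothness is only a convenience, by the following lemma, proved in Appendix A.2.

**Lemma 3.2.** *Let $\varepsilon>0$.*

*(i) Let $I$ be an open interval. Let $F:I\times\mathbb R^d\to\mathbb R_+$ be nondecreasing in $\tau$ and sublinear in $x$, and satisfy (4) for every $u$ in the sense of distributions. Then there is a smooth family of norms $G_\tau$, defined when $[\tau-\varepsilon,\tau+\varepsilon]\subset I$ and satisfying (4), such that $F_{\tau+\varepsilon}\le c\,h_L$ implies $G_\tau\le(1+\varepsilon)c\,h_L$. Moreover, if $I=(0,1)$ and $F\le c\,h_L$, then $\beta(K,L)\le c$.*

*(ii) If a seminorm bounded by $c\,h_L$ satisfies (5) almost everywhere, then some stationary norm is bounded by $(1+\varepsilon)c\,h_L$.*

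### 3.2. Definition and analysis of the algorithm

Given a flow $G$ and a horizon $T$, the algorithm is, for $0\le t<T$:
$$\begin{aligned}
\text{compute}\quad&x_{t+1}\in\operatorname{arg\,max}\{\langle S_t,x\rangle:\ x\in\mathcal C^\circ,\ G_{t/T}(x)\le1\},\\
\text{play}\quad&a_{t+1}=a(x_{t+1}).
\end{aligned}$$
The next lemma takes the place of Pythagoras' theorem. Its proof is in Appendix A.3.

**Lemma 3.3.** *Let $(g_\tau)_{\tau\in[0,1]}$ be norms and $(w_\tau)_{\tau\in[0,1]}$ positive functions, both smooth in $(\tau,x)$, with $w_\tau\,\partial_u^2g_\tau\ge[u]_x^2$. There is a constant $C$ with the following property. Let $P$ be a closed convex cone, and let $x$ maximize $\langle S,\cdot\rangle$ on $P\cap\{g_\tau\le1\}$, with maximum $s\ge1$. Then for all $r\in K$ with $\langle r,x\rangle\le0$ and all $z\in P\cap\mathbb S$,*
$$\langle S+r,z\rangle\le s\,g_\tau(z)+\frac{w_\tau(z)}{2s}+\frac C{s^2}.$$

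**Theorem 3.4.** *Let $G$ be a flow with $G_1\le c\,h_L$. There is a constant $C$ such that, for every $T$ and in every $K$-game, the above algorithm guarantees*
$$\operatorname{dist}_L(\bar r_T,\mathcal C)\le\frac c{\sqrt T}+\frac CT.$$

*Proof.* For $0\le t\le T$, let $s_t$ be the maximum of $\langle S_t,\cdot\rangle$ on $\mathcal C^\circ\cap\{G_{t/T}\le1\}$. Since $G$ increases with $\tau$, we have $s_{t+1}\le s_t+M$, where $M=\max_{\mathbb S}h_K/G_0$.

Let $A\ge1$ and $T\ge A^2$, and suppose that $s_t\ge\sqrt T+A$. Put $\tau=t/T$. For $z\in\mathcal C^\circ\cap\mathbb S$, Lemma 3.3 with $w=2\partial_\tau G$ and Taylor's formula give
$$\frac{\langle S_{t+1},z\rangle}{s_t}\le G_\tau(z)+\frac{\partial_\tau G_\tau(z)}{s_t^2}+\frac C{s_t^3}\le G_{\tau+1/T}(z)-\Big(\frac1T-\frac1{s_t^2}\Big)\partial_\tau G_\tau(z)+\frac{C'}{T^{3/2}},$$
where $C'$ does not depend on $A$. We have $1/T-1/s_t^2\ge A/(2T^{3/2})$, and $\partial_\tau G$ has a positive minimum on $[0,1]\times\mathbb S$. So if $A$ is a large enough constant, $s_{t+1}\le s_t$.

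By induction, $s_T\le\sqrt T+A+M$. By (1), $\operatorname{dist}_L(S_T,\mathcal C)\le c\,s_T$. Enlarging $C$ covers the horizons $T<A^2$. ∎

### 3.3. Optimality

**Theorem 3.5.** *As $T\to\infty$, $\sqrt T\,V_T(K,L)\to\beta(K,L)$. Moreover, the minimax distance $v_T$ in the finite game of Proposition 2.2 satisfies $\liminf\sqrt T\,v_T\ge\nu\,\beta(K,L)$.*

*Proof.* By Theorem 3.4, it is enough to prove the second claim. Let $c>\liminf\sqrt T\,v_T$. For infinitely many $T$, some algorithm ensures $S_T\in c\sqrt T\,L$. For this algorithm, let
$$U_t(x)=\max_{b_1,\dots,b_t}\langle S_t,x\rangle.$$
The function $U_t$ is sublinear, and $U_0=0$.

If the algorithm plays $a$ after a history with sum $S_t$, then $U_{t+1}(z)\ge\langle S_t,z\rangle+\sigma_a(z)$ for every $z$. As $\sigma_a\ge0$, this gives $0\le U_t\le U_{t+1}\le c\sqrt T\,h_L$ for $t<T$. Adding the inequalities for $z=x\pm u$ and maximizing over histories also gives
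$$U_{t+1}(x+u)+U_{t+1}(x-u)\ge2U_t(x)+J(x,u).$$
Set $F^T(\tau,x)=U_{\lfloor\tau T\rfloor}(x)/\sqrt T$ and $\delta=1/\sqrt T$. Then
$$\frac{F^T(\tau+\delta^2,x+\delta u)+F^T(\tau+\delta^2,x-\delta u)-2F^T(\tau,x)}{\delta^2}\ge\frac{J(x,\delta u)}\delta.\tag{7}$$

The functions $F^T$ are locally uniformly bounded, monotone in $\tau$ and uniformly Lipschitz in $x$. By Helly's selection theorem and a diagonal argument, a subsequence converges pointwise. Its limit $F$ is nondecreasing in $\tau$ and sublinear in $x$, with $0\le F\le c\,h_L$.

Integrate (7) against a nonnegative test function on $(0,1)\times(\mathbb R^d\setminus\{0\})$, and move the finite differences onto the test function. Dominated convergence applies on the left. Fatou's lemma applies on the right, since $J\ge0$. We obtain
$$2\partial_\tau F+\partial_u^2F\ge2\nu[u]_x$$
in the sense of distributions. Lemma 3.2(i), applied to $F/\nu$, yields $\beta\le c/\nu$. ∎

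## 4. Computation of the constant

We first show that every planar projection of a flow gains area at a prescribed rate. We then examine when this is the only constraint.

### 4.1. An area inequality

Define
$$\alpha(K,L)=\max_{\dim E=2}\sqrt{\frac{\operatorname{area}(K|E)}{\operatorname{area}(L|E)}}.$$

**Proposition 4.1.** *Let $c>\beta(K,L)$. There is a continuous family of quadratic forms $(Q_x)_{x\in\mathbb S}$ such that $Q_x(u)\ge[u]_x^2$ and, in every plane $E$,*
$$\frac12\int_0^{2\pi}Q_{e_\theta}(e'_\theta)\,d\theta\le c^2\operatorname{area}(L|E).\tag{8}$$
*In particular, $\beta(K,L)\ge\alpha(K,L)$.*

*Proof.* Take a flow with $G_1\le c\,h_L$, and set
$$Q_x(u)=2\int_0^1\partial_\tau G_\tau(x)\,\partial_u^2G_\tau(x)\,d\tau.$$
This is a quadratic form in $u$, and it dominates $[u]_x^2$ by (6).

In a plane $E$, let $\phi(\tau,\theta)=G_\tau(e_\theta)$, and let primes denote derivatives in $\theta$. Then $\partial^2_{e'_\theta}G_\tau(e_\theta)=\phi+\phi''$. The planar body with support function $G_\tau|_E$ has area $A(\tau)=\frac12\int\phi(\phi+\phi'')\,d\theta$. Integration by parts gives
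$$\frac{dA}{d\tau}=\int_0^{2\pi}\partial_\tau\phi\,(\phi+\phi'')\,d\theta.\tag{9}$$
The left-hand side of (8) is thus $A(1)-A(0)$, and $A(1)\le c^2\operatorname{area}(L|E)$. The last claim follows from (3). ∎

### 4.2. The plane

We use the following theorem of Gage (1993), which for constant $\gamma$ is due to Gage and Hamilton (1986). Let $\gamma$ be smooth, positive and $\pi$-periodic, and let $L$ be a planar body whose boundary is smooth with positive curvature. Then the anisotropic curve shortening equation
$$\partial_t\phi=-\frac{\gamma(\theta)}{\phi+\phi''},\qquad\phi(0,\theta)=h_L(e_\theta),\tag{10}$$
has a unique smooth solution with $\phi+\phi''>0$ on a maximal interval $[0,t^*)$. The area of the convex set with support function $\phi(t,\cdot)$ tends to $0$ as $t\to t^*$.

**Theorem 4.2.** *For all bodies $K,L\subset\mathbb R^2$,*
$$\beta(K,L)=\sqrt{\frac{\operatorname{area}K}{\operatorname{area}L}}.$$

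*Proof.* Proposition 4.1 gives the lower bound. Both sides are monotone and homogeneous in each body, so by approximation we may assume that both boundaries are smooth with positive curvature.

Solve (10) with $\gamma(\theta)=\frac12[e'_\theta]^2_{e_\theta}$. By uniqueness, the solution is $\pi$-periodic, so it describes bodies. By (9) and (3), their area decreases at the constant rate $\int\gamma=\operatorname{area}K$. Hence $t^*=\operatorname{area}L/\operatorname{area}K$.

For $t_0<t^*$, define norms by
$$G_\tau(e_\theta)=t_0^{-1/2}\,\phi\big(t_0(1-\tau),\theta\big).$$
At $x=e_\theta$ and $u=e'_\theta$, we have $2\,\partial_\tau G\,\partial_u^2G=2\gamma=[u]_x^2$. This equality is preserved by scaling $x$ or $u$, and by adding a multiple of $x$ to $u$. So $G$ is a flow, and $G_1=t_0^{-1/2}h_L$. Let $t_0\to t^*$. ∎

### 4.3. Two ellipsoids

Every pair of ellipsoids can be put in the following form by a linear map.

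**Theorem 4.3.** *Let $K$ be the Euclidean unit ball of $\mathbb R^d$, and $L$ the ellipsoid with semi-axes $l_1\le\dots\le l_d$ along the coordinate axes. Then $\beta(K,L)=1/\sqrt{l_1l_2}$.*

*Proof.* The lower bound is Proposition 4.1 for the plane of the first two coordinates.

For the upper bound, shrink $L$ so that $l_2=\dots=l_d$. Let $G^0$ be a flow from the proof of Theorem 4.2, for the unit disk and the ellipse with semi-axes $l_1,l_2$. By uniqueness in (10), it is even in each coordinate. Let $R(\theta)=\partial^2_{e'_\theta}G^0_\tau(e_\theta)$, so that $2R\,\partial_\tau G^0=1$.

We claim that $R$ is nonincreasing on $[0,\pi/2]$. Here $\gamma=\frac12$, and the curvature $\kappa=1/(\phi+\phi'')$ satisfies $\partial_t\kappa=\frac12\kappa^2(\kappa+\kappa'')$. Therefore $w=\kappa'$ solves
$$\partial_tw=\tfrac12\kappa^2w''+\big(\tfrac32\kappa^2+\kappa\kappa''\big)w.$$
By symmetry, $w$ vanishes at $\theta=0$ and $\theta=\pi/2$. At $t=0$, the curvature $\kappa=(l_1^2\cos^2\theta+l_2^2\sin^2\theta)^{3/2}/(l_1l_2)^2$ is nondecreasing on $[0,\pi/2]$. The maximum principle gives $w\ge0$ on this interval at all times, which proves the claim.

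Now put $G_\tau(x)=G^0_\tau\big(x_1,|(x_2,\dots,x_d)|\big)$. These are norms, and they are smooth because $G^0$ is even in its second variable. Let $x=(\cos\theta,\sin\theta,0,\dots,0)$ with $0<\theta\le\pi/2$. The Hessian of $G_\tau$ at $x$ has eigenvalue $0$ along $x$ and $R(\theta)$ along $e'_\theta$. Since $\frac d{d\theta}\nabla G^0_\tau(e_\theta)=R(\theta)e'_\theta$, its eigenvalue along the other axes is
$$\frac{\partial_2G^0_\tau(e_\theta)}{\sin\theta}=\frac1{\sin\theta}\int_0^\theta R(\omega)\cos\omega\,d\omega\ge R(\theta).$$
As $[u]_x$ is the Euclidean distance from $u$ to $\mathbb Rx$, we get $\partial_u^2G\ge R\,[u]_x^2$, which is (6). Symmetry, homogeneity and continuity extend it to all $x\ne0$. Finally $G_1=t_0^{-1/2}h_L$, with $t_0$ arbitrarily close to $l_1l_2$. ∎

### 4.4. A single norm

**Theorem 4.4.** *Every body satisfies $\beta(K,K)\ge1$. Equality holds if and only if $d=2$ or $K$ is an ellipsoid.*

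*Proof.* The inequality and the two cases of equality follow from the preceding results. Assume that $d\ge3$ and that $K$ is not an ellipsoid.

For $x\in\mathbb S$, let $u$ be uniformly distributed on $\mathbb S\cap x^\perp$, and define
$$\operatorname{gap}(x)=\min_Q\ \mathbb E_u\big(Q(u)-[u]_x^2\big),$$
where $Q$ ranges over the quadratic forms on $x^\perp$ that dominate $[\cdot]_x^2$. Nonnegative forms with bounded trace make up a compact set. Hence the minimum is attained and $\operatorname{gap}$ is lower semicontinuous. It vanishes exactly when $[\cdot]_x^2$ is quadratic, that is, when $K\cap x^\perp$ is an ellipsoid.

A norm satisfying the parallelogram law is Euclidean, so some planar section of $K$ is not an ellipse. Since $d\ge3$, this section lies in a hyperplane. Thus $\operatorname{gap}$ is positive on a nonempty open subset of $\mathbb S$.

Subtract (3) from (8), and average over a uniformly random plane $E$. The pair $(e_\theta,e'_\theta)$ is then a uniformly random orthonormal pair. Letting $c\downarrow\beta(K,K)$ gives
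$$\big(\beta(K,K)^2-1\big)\,\mathbb E_E\operatorname{area}(K|E)\ge\pi\,\mathbb E_x\operatorname{gap}(x)>0.\qquad∎$$

For $\ell_p$ norms, the high-dimensional limit is also explicit. The upper bound below is the usual one for polynomial potentials. The proof is in Appendix A.4.

**Proposition 4.5.** *Let $2\le p<\infty$, and let $B_p^d$ be the unit ball of $\ell_p^d$. Then $\beta(B_p^d,B_p^d)$ is nondecreasing in $d$, equals $1$ for $d=2$, and tends to $\sqrt{p-1}$.*

## 5. Unknown horizon

We now require one algorithm for all horizons, and set
$$\beta_\infty(K,L)=\sup_{K\text{-games}}\ \inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sqrt T\sup_{b_1,\dots,b_T}\operatorname{dist}_L(\bar r_T,\mathcal C).$$

Consider the algorithm of Section 3.2 with a fixed norm $g$ in place of $G_{t/T}$. When $\bar r_t\notin\mathcal C$, the vector $x_{t+1}$ is normal to $\mathcal C$ at a point nearest to $\bar r_t$ for the dual norm of $g$. This is Blackwell's algorithm in that dual norm. It has no regularizer and no learning rate.

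**Theorem 5.1.**

*(i) If $g\le c\,h_L$ is a stationary norm, this algorithm guarantees $\operatorname{dist}_L(\bar r_T,\mathcal C)\le c/\sqrt T+O(1/T)$, uniformly over all $K$-games. The infimum of such $c$ equals $\beta_\infty(K,L)$.*

*(ii) We have $\beta(K,L)\le\beta_\infty(K,L)\le2\beta(K,L)$.*

*(iii) The factor $2$ cannot be lowered, even for $d=2$.*

*Proof.* We first turn flows into stationary norms. Let $(G_\tau)$ be a smooth family of norms satisfying (4) on $[\tau_0,\tau_1]$. Let $\mu$ be continuous on this interval and $C^1$ in its interior, with $\mu'<0$ and $\mu(\tau_1)=0$. Apply (4) to $\sqrt{-2\mu'/\mu}\;u$ and multiply by $\mu$:
$$2\mu\,\partial_\tau G-2\mu'\,\partial_u^2G\ge2\sqrt{-2\mu\mu'}\,[u]_x.$$
Integration by parts gives $\int\mu\,\partial_\tau G\le-\int\mu'G$. Consequently
$$g=\frac{\int-2\mu'(\tau)\,G_\tau\,d\tau}{\int\sqrt{-2\mu\mu'}\,d\tau}\quad\text{is a stationary norm.}\tag{11}$$

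(i) Let $s_t$ be the maximum of $\langle S_t,\cdot\rangle$ on $\mathcal C^\circ\cap\{g\le1\}$. We always have $s_{t+1}\le s_t+M$, with $M=\max_{\mathbb S}h_K/g$. When $s_t\ge1$, Lemma 3.3 with $w=g$ gives $s_{t+1}\le s_t+1/(2s_t)+C/s_t^2$ for some $C$. Let $A=1+2C$. If $s_t\ge\sqrt t+A$, then
$$s_{t+1}-s_t\le\frac1{2(\sqrt t+1)}\le\sqrt{t+1}-\sqrt t.$$
By induction $s_t\le\sqrt t+A+M$, and (1) gives the guarantee.

Conversely, let $c>\beta_\infty$. In the game of Proposition 2.2, one algorithm ensures $S_T\in c\sqrt T\,L$ for all large $T$. Use it for every $T$ in the proof of Theorem 3.5. The limit $F$ is now defined for all $\tau>0$, with $F_\tau\le c\sqrt\tau\,h_L$. For $\varepsilon<1$, Lemma 3.2(i) provides a smooth solution of (4) on $[1,\infty)$ such that $G_\tau\le c'\sqrt{\tau+1}\,h_L$, where $c'=(1+\varepsilon)c/\nu$.

Apply (11) on $[1,n]$ with $\mu=\sqrt{1/\tau-1/n}$. The denominator is $\log n$. The numerator is at most
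$$c'h_L\int_1^n\frac{\sqrt{\tau+1}}{\tau^{3/2}\sqrt{1-\tau/n}}\,d\tau=c'\big(\log n+O(1)\big)h_L.$$
Let $n\to\infty$, then $\varepsilon\to0$ and $\nu\to1$.

(ii) The first inequality follows from the uniform guarantee in (i). For the second, apply (11) to a flow with $\mu=\sqrt{1-\tau}$. This gives the stationary norm $g=\int_0^1G_\tau(1-\tau)^{-1/2}d\tau\le2G_1$.

(iii) Let $L=\{|y_1|+|y_2|\le1\}$, and let $K_\varepsilon$ be the ellipse with horizontal semi-axis $\varepsilon$ and vertical semi-axis $1/\varepsilon$. By Theorem 4.2, $\beta(K_\varepsilon,L)=\sqrt{\pi/2}$.

Suppose that $\beta_\infty(K_\varepsilon,L)<c$ along a sequence $\varepsilon\to0$. Take stationary norms $g_\varepsilon\le c\,h_L$ and put $\phi_\varepsilon(\theta)=g_\varepsilon(e_\theta)$. By (6),
$$\phi_\varepsilon(\phi_\varepsilon+\phi_\varepsilon'')\ge[e'_\theta]^2_{e_\theta}.$$
The right-hand side is $\pi$-periodic, has integral $2\pi$, and is at most $\varepsilon^2/\sin^2\theta$. It therefore converges weakly to two atoms of mass $\pi$, at $\theta=0$ and $\theta=\pi$.

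Along a subsequence, $\phi_\varepsilon$ converges uniformly to the support function $\phi$ of a compact convex set $W\subset cL$. The nonnegative measures $\phi_\varepsilon+\phi_\varepsilon''$ converge weakly to $\phi+\phi''$. The atom of this measure at $0$ is the length $\ell$ of the face $W\cap\{y_1=\phi(0)\}$. Hence $\phi(0)\,\ell\ge\pi$. Since $W\subset cL$, we also have $\ell\le2(c-\phi(0))$. It follows that $\pi\le c^2/2$, that is, $c\ge2\sqrt{\pi/2}$. ∎

## 6. Comparison with the FTRL bound

We finally determine the order of magnitude of $\beta$ for all pairs of norms. Let $\mathcal X=\{h_L\le1\}$, and define
$$\rho(K,L)=\inf_\psi\ 2\sqrt{\sup\nolimits_{\mathcal X}\psi-\min\nolimits_{\mathcal X}\psi},$$
where $\psi$ ranges over the lower semicontinuous functions on $\mathcal X$ that are $1$-strongly convex with respect to $h_K$.

By Kwon (2021, Theorem 3.4), FTRL on $\mathcal X\cap\mathcal C^\circ$ with such a regularizer, of range at most $\Delta$, guarantees $\operatorname{dist}_L(\bar r_T,\mathcal C)\le2\sqrt{\Delta/T}$ for all $T$ in every $K$-game. Thus $\rho$ is the best constant this theorem gives for the whole class, and $\beta\le\beta_\infty\le\rho$.

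**Theorem 6.1.** *Let $f\in K$ have the largest norm $m=\|f\|_L$. Let $H=f^\perp$ and $\rho_H=\rho(K|H,L|H)$. Then*
$$\max\{\beta,\sqrt2\,m\}\le\rho\le8\beta+2m\tag{12}$$
*and*
$$\tfrac1{13}(\alpha+\rho_H)\le\beta\le24\,\alpha+4\rho_H.\tag{13}$$
*If $K$ or $L$ is an ellipsoid, then $\rho=\sqrt2\,m$, whereas $\alpha\le\beta\le36\,\alpha$.*

**Remark 6.2.** By (12), the ratio $\rho/\beta$ is of order $1+m/\beta$. It is at most $10$ when $K=L$, and it is unbounded in general by Theorem 4.3. By (13), the gain comes from a single direction, that of the longest payoff, which affects $\beta$ only through the area term.

*Proof. Step 1: proof of (12).* We have $m=\max_{\mathcal X}h_K$. Strong convexity on a segment $[-x,x]\subset\mathcal X$ shows that the range of $\psi$ is at least $h_K(x)^2/2$. Hence $\rho\ge\sqrt2\,m$. Equality holds if $K$ or $L$ is an ellipsoid, by taking $\psi=h_K^2/2$ or $\psi=m^2h_L^2/2$ respectively.

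For the upper bound, let $g\le c\,h_L$ be stationary, and set $\psi=4g^2+h_K^2$. Let $x$ be a point where $h_K$ has a second-order expansion. Write $u=\lambda x+v$ with $h_K(v)=[u]_x$. Euler's identity gives $|\lambda|h_K(x)\le|\partial_uh_K(x)|+[u]_x$, so
$$h_K(u)^2\le\big(2[u]_x+|\partial_uh_K(x)|\big)^2\le8[u]_x^2+2\big(\partial_uh_K(x)\big)^2\le\partial_u^2\psi(x).$$
The convex function $\psi$ is therefore $1$-strongly convex. Its range on $\mathcal X$ is at most $4c^2+m^2$. Thus $\rho\le4\beta_\infty+2m\le8\beta+2m$.

*Step 2: the lower bound in (13).* Choose $x_0$ with $\langle f,x_0\rangle=m\,h_L(x_0)=1$. Then $h_K(x_0)=1$. Write each $x$ as $\xi x_0+x'$, with $\xi=\langle f,x\rangle$ and $x'\in H$. We have
$$|\xi|\le h_K(x)\le m\,h_L(x),\qquad h_K(x')\le2h_K(x),\qquad h_L(x')\le2h_L(x).\tag{14}$$
Let $m'\le m$ be the maximum of $h_K/h_L$ on $H\setminus\{0\}$, attained at $x_1$ with $h_K(x_1)=1$. Then
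$$h_K(\xi x_0+\zeta x_1)\ge\max\{|\xi|,|\zeta|/2\},\qquad h_L(\xi x_0+\zeta x_1)\le|\xi|/m+|\zeta|/m'.$$
Under the map $y\mapsto(\langle y,x_0\rangle,\langle y,x_1\rangle)$, the image of $K$ thus contains a rhombus of area $1$, and the image of $L$ lies in a rectangle of area $4/(mm')$. Hence
$$m'\le\sqrt{mm'}\le2\alpha.\tag{15}$$

If $d=2$, then $\beta=\alpha$ and $\rho_H=\sqrt2\,m'$, so (13) holds. Assume $d\ge3$. The restriction of a flow to $H$ is a flow for $K|H$, so $\beta(K|H,L|H)\le\beta$. By Step 1, $\rho_H\le8\beta+2m'\le12\beta$. Together with $\alpha\le\beta$, this gives the lower bound.

*Step 3: the upper bound in (13).* Apply Theorems 4.2 and 5.1 to the unit disk and the above rectangle. We obtain a planar norm $g^0$, stationary for the disk, with
$$g^0(\xi,\zeta)\le2\sqrt{mm'}\,\big(|\xi|/m+|\zeta|/m'\big).$$
Since (5) is preserved by averaging, we may take $g^0$ even in each variable. It is then nondecreasing in $\zeta\ge0$. For $c>\rho_H$, Theorem 5.1 also provides a stationary norm $g^H\le c\,h_L$ on $H$. Define the seminorms
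$$g_1(x)=g^0\big(\xi,h_K(x')\big),\qquad g_2(x)=g^H(x').$$
By (14) and (15), $g_1\le12\alpha\,h_L$ and $g_2\le2c\,h_L$.

For almost every $x$, we have $x'\neq0$ and $h_K|_H$ has a second-order expansion at $x'$. Fix such an $x$, and let $u=\omega x_0+u'$ with $u'\in H$. After subtracting a multiple of $x$ from $u$, we may assume that $h_K(u')=[u']_{x'}$. Call this number $q_2$. Then $g_2+\partial_u^2g_2\ge2q_2$.

Next let $y=(\xi,h_K(x'))$ and $v=(\omega,\partial_{u'}h_K(x'))$. Let $q_1=|v-\lambda y|$, where $\lambda$ minimizes this quantity. The chain rule, the convexity of $h_K$ and the monotonicity of $g^0$ give $\partial_u^2g_1(x)\ge\partial_v^2g^0(y)$. So $g_1+\partial_u^2g_1\ge2q_1$. Since $|v_2|\le q_2$,
$$[u]_x\le h_K(u-\lambda x)\le|\omega-\lambda\xi|+|\lambda|h_K(x')+q_2\le|v_1-\lambda y_1|+|v_2-\lambda y_2|+2q_2\le2(q_1+q_2).$$
Therefore $2(g_1+g_2)$ satisfies (5) almost everywhere. Lemma 3.2(ii) and Theorem 5.1 give $\beta\le\beta_\infty\le24\alpha+4c$. Let $c\downarrow\rho_H$.

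Finally, if $K$ or $L$ is an ellipsoid, then $\rho_H=\sqrt2\,m'\le3\alpha$ by (15). Hence $\beta\le36\alpha$. ∎

## Appendix A. Postponed proofs

### A.1. Proof of Proposition 2.2

Let $\eta=(1-\nu)/3$. Cut $\mathbb R^d$ by finitely many linear hyperplanes into closed polyhedral cones $\Gamma_1,\dots,\Gamma_n$ of small angular diameter. For each $j$, choose $x_j\in\Gamma_j$ and $f_j\in K$ with $\langle f_j,x_j\rangle=h_K(x_j)=1$. If the cut is fine enough,
$$D_j=\{\xi\in\Gamma_j:\langle f_j,\xi\rangle=1\}$$
is a polytope that generates $\Gamma_j$, and $h_K(\xi-x_j)\le\eta$ on $D_j$.

Choose a finite symmetric set $P_j\subset(1-\eta)K\cap x_j^\perp$ whose convex hull contains $(1-2\eta)K\cap x_j^\perp$. For $i\ne j$, choose $n_{ij}\in K\setminus\{0\}$ such that $\langle n_{ij},\cdot\rangle$ is nonpositive on $\Gamma_i$ and nonnegative on $\Gamma_j$.

The pure actions of the Decision Maker are the pairs $(i,\xi)$, with $\xi$ a vertex of $D_i$. Those of the Environment are the pairs $(j,k)$, with $k\in P_j$. The payoff is
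$$r\big((i,\xi),(j,k)\big)=\begin{cases}k-\langle k,\xi\rangle f_j&\text{if }i=j,\\ n_{ij}&\text{otherwise.}\end{cases}$$
It lies in $K$, because $|\langle k,\xi\rangle|=|\langle k,\xi-x_j\rangle|\le\eta$ when $i=j$.

Given $x\in D_i$, mix the actions $(i,\xi)$ so that the barycenter is $x$. The inner product of the payoff with $x$ is then zero against $(i,k)$, and nonpositive against all other actions. By positive scaling this defines an oracle on $\mathbb R^d$, so we have a $K$-game with target $\{0\}$.

Fix $j$. For $\xi\in D_j$, consider the seminorm
$$N_\xi(z)=\max_{k\in P_j}\big\langle k,\ z-\langle f_j,z\rangle\xi\big\rangle.$$
Its kernel is $\mathbb R\xi$, because $P_j$ spans $x_j^\perp$ and $\mathbb Rx_j\cap f_j^\perp=\{0\}$. Suppose that $a$ gives total weight $1-\mu$ to the actions $(j,\cdot)$, with barycenter $\xi$. Then
$$\sigma_a(z)\ge(1-\mu)N_\xi(z)+\mu\min_{i\ne j}\langle n_{ij},z\rangle.$$
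In particular $\sigma_a\ge0$ on $\Gamma_j$. As $j$ is arbitrary, $\sigma_a\ge0$ everywhere.

Let $x$ be interior to $\Gamma_j$. Near $x$, the above minimum exceeds some $c_x>0$. For small $\delta$, the triangle inequality therefore gives
$$J(x,\delta u)\ge2\min\Big\{c_x,\ \min_{\xi\in D_j}\max\{N_\xi(x),\delta N_\xi(u)\}\Big\}.$$
The continuous function $\xi\mapsto N_\xi(x)$ vanishes only at $\hat x=x/\langle f_j,x\rangle$. Hence $\liminf J(x,\delta u)/\delta\ge2N_{\hat x}(u)$.

It remains to compare $N_{\hat x}(u)$ with $[u]_x$. Put $v=u-\langle f_j,u\rangle\hat x\in f_j^\perp$. For every $\lambda$, we have $h_K(v-\lambda x_j)\ge|\lambda|$, so
$$[u]_x\le h_K(v-\lambda\hat x)\le h_K(v-\lambda x_j)+\eta|\lambda|\le(1+\eta)\,h_K(v-\lambda x_j).$$
Thus $N_{\hat x}(u)\ge(1-2\eta)[v]_{x_j}\ge\frac{1-2\eta}{1+\eta}[u]_x\ge\nu[u]_x$. ∎

### A.2. Proof of Lemma 3.2

(i) Let $\kappa=\sqrt{1+\varepsilon}$. Let $\chi$ be a smooth even probability density on $d\times d$ matrices. Take it supported so close to $\pm\mathrm{Id}$ that $h_K(Az)\ge h_K(z)/\kappa$ and $h_L(Az)\le\kappa\,h_L(z)$ for all $z$ and all $A$ in its support. By (2), $[Au]_{Ax}\ge[u]_x/\kappa$ for such $A$. Let $\chi_0$ be a smooth probability density supported in $(-\varepsilon,\varepsilon)$, and set
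$$G_\tau(x)=\kappa\iint F(\tau',Ax)\,\chi_0(\tau'-\tau)\,\chi(A)\,dA\,d\tau'.$$

Near $x_0\ne0$, write $x=M_xx_0$ with $M_x$ invertible and smooth in $x$. The substitution $A\mapsto AM_x^{-1}$ moves all the dependence on $x$ into the density and the Jacobian. So $G$ is smooth.

Each function $\kappa F(\tau,Ax)$ satisfies (4) in the sense of distributions, hence $G$ satisfies (4). The bound on $G_\tau$ follows from the monotonicity of $F$. Each $G_\tau$ is a seminorm. If it vanished at some $u\ne0$, then $\partial_u^2G_\tau$ would vanish identically, contradicting (6). So it is a norm.

If $I=(0,1)$ and $\varepsilon<1/4$, then (6) shows that $(1-4\varepsilon)^{-1/2}G_{2\varepsilon+(1-4\varepsilon)\tau}$ is a flow. Letting $\varepsilon\to0$ gives $\beta\le c$.

(ii) By convexity, (5) holds in the sense of distributions. Apply the same average over $A$, without the time variable. ∎

### A.3. Proof of Lemma 3.3

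We drop the index $\tau$. All constants below are uniform by compactness, and do not depend on $P$ or $S$. Rescale $x$ so that $x\in\mathbb S$.

The function $\langle S,\cdot\rangle-sg$ attains its maximum over $P$ at $x$. Since $x+\mathbb R_+z\subset P$, we have $\langle S,z\rangle\le s\langle\nabla g(x),z\rangle$. Put $u=z-x$ and
$$D=g(z)-\langle\nabla g(x),z\rangle=g(z)-g(x)-\langle\nabla g(x),u\rangle.$$
It suffices to prove
$$\langle r,z\rangle-sD\le\frac{w(z)}{2s}+\frac C{s^2}.\tag{16}$$

We have $\partial_v^2g(x)>0$ whenever $v\notin\mathbb Rx$. Thus $D>0$ for $z\ne\pm x$, and $D=2g(x)>0$ for $z=-x$. For $z$ close to $x$, the vector $u$ is almost orthogonal to $x$, so $D$ is of order $|u|^2$. By compactness, $D\ge c_0|u|^2$ on $\mathbb S\times\mathbb S$ for some $c_0>0$.

Since $\langle r,z\rangle\le\langle r,u\rangle=O(|u|)$, the left-hand side of (16) is nonpositive unless $|u|=O(1/s)$. Assume this bound. Assume also that $s$ is large, as bounded values of $s$ are covered by enlarging $C$.

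The minimizer $\lambda$ in (2) satisfies $|\lambda|h_K(x)\le2h_K(u)$, so $|\lambda|\le1$. Therefore
$$\langle r,z\rangle=(1+\lambda)\langle r,x\rangle+\langle r,u-\lambda x\rangle\le[u]_x.$$
Taylor's formula gives $D\ge[u]_x^2/(2w(x))-O(s^{-3})$. Hence
$$\langle r,z\rangle-sD\le[u]_x-\frac{s[u]_x^2}{2w(x)}+O(s^{-2})\le\frac{w(x)}{2s}+O(s^{-2}).$$
As $w(x)=w(z)+O(1/s)$, this is (16). ∎

### A.4. Proof of Proposition 4.5

Let $q=p/(p-1)$, so that $h_K=h_L=\|\cdot\|_q$ and $(p-1)(q-1)=1$. Monotonicity in $d$ follows by restricting flows to coordinate subspaces. The case $d=2$ is Theorem 4.2.

*Upper bound.* The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (see e.g. Kwon, 2021, Appendix B). Let $x$ have no zero coordinate, and add a multiple of $x$ to $u$ so that $\partial_u\|x\|_q=0$. Then
$$\|x\|_q\,\partial_u^2\|x\|_q\ge(q-1)\|u\|_q^2\ge(q-1)[u]_x^2.$$
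So $F(\tau,x)=\sqrt{(p-1)\tau}\,\|x\|_q$ satisfies (4) in the sense of distributions. Lemma 3.2(i) gives $\beta\le\sqrt{p-1}$.

*Lower bound.* Let $d=2^n$. View vectors as functions on $\{-1,1\}^n$, and let $\epsilon_1,\dots,\epsilon_n$ be the coordinate functions. If $X$ does not depend on the $j$-th coordinate, then
$$\|X(a+b\epsilon_j)\|_q=\|X\|_q\,N(a,b),\qquad N(a,b)=\Big(\frac{|a+b|^q+|a-b|^q}2\Big)^{1/q}.$$
We have $N(1,s)=1+(q-1)s^2/2+O(|s|^3)$. By (2), $[X\epsilon_j]_{X(1+s\epsilon_j)}=\|X\|_q\,\omega(s)$, where $\omega$ depends only on $q$, is continuous with values in $[0,1]$, and satisfies $\omega(0)=1$.

Fix $\eta>0$. Set $\tau_j=j/n$ and $\lambda_j^2=(p-1)/(\tau_j+\eta)$, and let $W$ be a real Brownian motion. Starting from a constant function $X_0$ with $\|X_0\|_q=1$, define
$$X_\tau=X_{\tau_{j-1}}\big(1+\lambda_j(W_\tau-W_{\tau_{j-1}})\epsilon_j\big),\qquad\tau\in[\tau_{j-1},\tau_j].$$
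This is a square-integrable martingale that never equals the zero vector. As $n\to\infty$, uniformly in $j$,
$$\mathbb E\|X_{\tau_j}\|_q=\prod_{i\le j}\Big(1+\frac1{2n(\tau_i+\eta)}+O(n^{-3/2})\Big)=\sqrt{\frac{\tau_j+\eta}\eta}+o(1).$$

Let $G$ be a flow with $G_1\le c\|\cdot\|_q$. Its gradient in $x$ is bounded, so Itô's formula and (4) give
$$c\,\mathbb E\|X_1\|_q\ge\mathbb E\,G_1(X_1)\ge\sum_{j=1}^n\lambda_j\,\mathbb E\|X_{\tau_{j-1}}\|_q\int_0^{1/n}\mathbb E\,\omega(\lambda_jW_\tau)\,d\tau=\sqrt{\frac{p-1}\eta}+o(1).$$
The error terms do not depend on $G$. Thus $\lim_{d\to\infty}\beta(B_p^d,B_p^d)\ge\sqrt{(p-1)/(1+\eta)}$. Let $\eta\to0$. ∎
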